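# Four Graph Laplacian Quotients Factor a Neural Network Layer, and Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Layer Matrix Decomposition describes a neural network layer through isometries, a diagonal scaling, and "metric transformations" $L_BL_A^{-1}$ between weighted graphs. We ask whether metric transformations alone can produce the layer, and how many it takes. We prove that every linear map of positive determinant on mean-zero graph signals, other than a negative scalar, is exactly a product of four. This number is optimal for every number of vertices $p\ge3$. Negative scalars take four or five, and five when $p=3$, so five is the least number that serves all such maps in all dimensions. These results carry Ballantine's theorem on positive definite factors over to the much smaller cone of graph Laplacians. The construction uses hyperbolic area and block elimination, and the obstruction is the maximum principle.

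## Introduction

The linear part of a neural network layer is a weight matrix. The Layer Matrix Decomposition (LMD) of Shyh-Chang, Luo and Qiu [1] writes it as $U\,O_{dist}\,S'\,I_{dist}\,V^T$. Up to reshaping, $O_{dist}$ and $I_{dist}$ are *metric transformations*, or quotients

$$L_BL_A^{-1}\tag{1}$$

of graph Laplacians. A quotient solves for the potential of a signal on one graph and reads off the currents which that potential drives on another. LMD leaves rotation to $U$ and $V^T$. We show that a fixed number of quotients can do the work of the entire decomposition, whatever the width of the layer.

We use the following conventions:

1) Graphs have vertex set $V=\{1,\dots,p\}$, with $p\ge2$. They are undirected and connected, with positive edge weights. Different graphs may have different edges.

2) $H_S$ is the space of vectors supported on $S\subseteq V$ with sum zero, and $H=H_V$. A Laplacian $L$ is positive definite on $H$, and $L^{-1}$ denotes its pseudo-inverse.

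3) A *layer* is a linear map $M:H\to H$ with $\det M>0$, a condition that every product of quotients satisfies. It is *good* if it is not a negative scalar.

4) *Grounding* at a vertex $g$ means using the basis $e_i-e_g$ $(i\ne g)$ of $H$. If $E$ has these columns, then $L=EAE^T$, where $A$ is $L$ without row and column $g$. Thus $L_1L_2^{-1}$ has matrix $A_1A_2^{-1}$.

5) $L$ and $A$ are *full* if the graph is complete. Equivalently, the symmetric matrix $A$ has negative off-diagonal entries and positive row sums. This is an open condition.

**Theorem 1 (Existence of short factorizations):** *Every good layer is a product of four quotients of full Laplacians. Every other layer is a product of five quotients.*

Proof: Put

$$\Psi(A_1,\dots,A_8)=A_1A_2^{-1}A_3A_4^{-1}A_5A_6^{-1}A_7A_8^{-1}.\tag{2}$$

Call a layer *regular* if it is the value of $\Psi$ at a tuple of full matrices where $d\Psi$ is onto. Regularity does not depend on the ground. It is preserved by relabeling, positive scaling and inversion. We prove by induction on $p$ that every good layer is regular.

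Note that $d\Psi$ is onto if one of the four quotients has distinct eigenvalues. Indeed, a congruence turns that pair of matrices into $(\Lambda,I)$ with $\Lambda$ diagonal. The differential of the quotient is then $(X,Y)\mapsto X-\Lambda Y$ on symmetric matrices, and the antisymmetric part of $\Lambda Y$ is arbitrary.

*Step 1: at most three vertices.* The case $p=2$ is immediate, so let $p=3$. Quotients are diagonalizable, so a nonscalar one has distinct eigenvalues. Hence $I=\Psi(A,B,B,A,A,A,A,A)$ is regular, and it suffices to factor each nonscalar $M$ of determinant 1 into full matrices.

The positive definite $2\times2$ matrices of determinant 1 form the hyperbolic plane $\mathbb H$, on which $G\in SL_2(\mathbb R)$ acts by $X\mapsto GXG^T$. We use these standard facts:

- The half-turn about $A$ is $X\mapsto AX^{-1}A$.
- The midpoint of $X$ and $Y$ is $m(X,Y)=(X+Y)/\sqrt{\det(X+Y)}$.
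- The stabilizer of $X$ is conjugate to $SO(2)$. Its element of angle $\theta$ has trace $2\cos\theta$ and turns $\mathbb H$ by $2\theta$.

The full matrices in $\mathbb H$ form an open ideal triangle $T$, whose vertices are the rays of the three single-edge Laplacians.

(a) *Given $\eta>0$, if $X\in T$ is close enough to an ideal vertex, then every $G$ fixing $X$ with $\operatorname{tr}G\ge-2+\eta$ is a product of three quotients of full matrices.*

For $Y,Z\in T$, the midpoints $A=m(X,Y)$, $B=m(Y,Z)$, $C=m(Z,X)$ are full. The matrix $AB^{-1}CA^{-1}BC^{-1}$ acts as six half-turns, which carry $X$ twice around the triangle $XYZ$. On tangent vectors, each half-turn is minus the parallel transport along its side. By Gauss–Bonnet, the product turns $\mathbb H$ about $X$ by twice the signed area of $XYZ$. By continuity from $Y=Z=X$, its angle $\theta$ equals that signed area.

The area tends to $\pm\pi$ as $X,Y,Z$ approach the three ideal vertices, and swapping $Y$ and $Z$ changes its sign. The intermediate value theorem gives (a).

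(b) *For some grounding, $b=(1,-1)^T$ is not an eigenvector of $M$, and there is $P\in\mathbb H$ such that $P$ and $P'=MPM^T$ both have positive row sums.*

A positive definite matrix is a real combination of the three single-edge Laplacians. Any two coefficients have positive sum, so at most one is nonpositive. The grounded row sums are the coefficients of the two edges at the ground.

If no $e_i-e_j$ is an eigenvector, take $P$ full and ground opposite an edge of least coefficient in $P'$. Otherwise, since $M$ is nonscalar, we can label so that $(1,0)^T$ is an eigenvector and $b$ is not. Then $M$ is upper triangular with diagonal entries of equal sign. For $v=(1,s)^T$ with small $s>0$, the entries of $Mv$ have equal sign. Take $P$ proportional to $vv^T+\delta I$ with small $\delta>0$. This proves (b).

Now let $X=tbb^T+\delta_tI$, with $\delta_t>0$ chosen so that $\det X=1$. As $t\to\infty$, the point $X\in T$ tends to an ideal vertex. By (b), $A=m(X,P')$ and $B=m(X,P)$ are full for large $t$. The matrix $G=BM^TA^{-1}$ fixes $X$, since its three factors send

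$$X\mapsto P'^{-1}\mapsto P^{-1}\mapsto X.$$

With $n=(1,1)^T$ we have $X^{-1}=tnn^T+\delta_tI$. In $SL_2$, inversion is linear and preserves traces. Expanding $\operatorname{tr}(A^{-1}MB)$ therefore gives

$$\frac{\operatorname{tr}G}{2}=\frac{\operatorname{tr}M+\operatorname{tr}(X^{-1}MP)}{\sqrt{(2+\operatorname{tr}X^{-1}P')(2+\operatorname{tr}X^{-1}P)}}\longrightarrow\frac{n^TMPn}{\sqrt{(n^TP'n)(n^TPn)}}.\tag{3}$$

The limit is the cosine between $M^Tn$ and $n$ in the inner product $P$. These vectors are not parallel, because $b\perp n$ is not an eigenvector of $M$. So the limit exceeds $-1$, and (a) applies for large $t$. Then $M=AG^TB^{-1}$ has the form of Eqn 2.

*Step 2: the permutation $(12)(34)$ on four vertices is regular.* Take weights

$$w_{12}=a,\quad w_{34}=a',\quad w_{13}=w_{24}=\tfrac{s-r}{2},\quad w_{14}=w_{23}=\tfrac{s+r}{2}.$$

The Laplacian multiplies $(1,1,-1,-1)^T$ by $2s$. On the plane with basis $e_1-e_2,\ e_3-e_4$, it acts by the block $\begin{pmatrix}s+2a&r\\r&s+2a'\end{pmatrix}$.

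For $B=\begin{pmatrix}2&1\\1&y\end{pmatrix}$ and $C=\begin{pmatrix}y&1\\1&2\end{pmatrix}$, put

$$F=B(\operatorname{adj}C)^{-1}(\operatorname{adj}B)C^{-1}=BCB^{-1}C^{-1},\qquad \operatorname{tr}F=2-\Big(\frac{4-2y}{2y-1}\Big)^2.\tag{4}$$

Choose $y\in(1,2)$ with $\operatorname{tr}F=0$, so that $F^2=-I$, and fix $s\in(1,y)$. Each of $B,\operatorname{adj}C,\operatorname{adj}B,C$ is the block of a full Laplacian with this $s$. Using these four Laplacians twice gives $-I$ on the plane and $1$ on its complement, which is $(12)(34)$. The first quotient has eigenvalues $\lambda,\lambda^{-1},1$ with $0<\lambda\ne1$, so $d\Psi$ is onto.

*Step 3: gluing two smaller layers.* Let $V=R\sqcup S$ with $1\le|R|\le p-2$, and let $c$ be a probability vector on $S$. Define a matrix $M_1(c)$ and an operator $N_2(c)$ on $H_S$ by

$$M_1(c)_{ij}=\big(M(e_j-c)\big)_i\quad(i,j\in R),\qquad N_2(c)x=(M^{-1}x)|_S+c\sum_{i\in R}(M^{-1}x)_i.\tag{5}$$

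Ground at $g\in S$, list $R$ first, and let $\bar c$ be $c$ without its entry at $g$. Write $\mathcal L(X)=\begin{pmatrix}I&0\\X&I\end{pmatrix}$ and $\mathcal U(Y)=\begin{pmatrix}I&Y\\0&I\end{pmatrix}$.

Then $M_1$ is the upper left block of $M\mathcal L(-\bar c\mathbf 1^T)$, and $N_2$ is the lower right block of its inverse. If $M_1$ is invertible, block elimination gives

$$M=\mathcal L(X)\operatorname{diag}(M_1,M_2)\,\mathcal U(Y)\,\mathcal L(\bar c\mathbf 1^T),\qquad M_2=N_2^{-1}.\tag{6}$$

*If all entries of $c$ are positive, and $M_1,M_2$ are regular layers on $R\cup\{g\}$ and $S$, then $M$ is regular.*

To prove this, take regular factorizations $M_1=\Psi(A_1,\dots,A_8)$ and $M_2=\Psi(B_1,\dots,B_8)$. For entrywise positive matrices $W_1,\dots,W_7$, and for $W_8=\bar c\mathbf 1^TA_8$, put

$$C_i=\begin{pmatrix}A_i&-\varepsilon^{m_i}W_i^T\\-\varepsilon^{m_i}W_i&\varepsilon^{-n_i}B_i\end{pmatrix},\qquad\begin{aligned}(m_i)&=(1,1,1,1,1,1,1,0),\\(n_i)&=(1,0,0,2,0,0,2,1).\end{aligned}\tag{7}$$

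These matrices are full for small $\varepsilon>0$, locally uniformly in the other parameters. For $C_8$, note that $A_8\mathbf 1-W_8^T\mathbf 1=c_gA_8\mathbf 1>0$.

With $D=\operatorname{diag}(I,\varepsilon I)$, set

$$K_i=\begin{cases}C_iD,&i=1,8,\\D^{-1}C_iD,&i=2,3,\\DC_iD,&i=4,7,\\DC_iD^{-1},&i=5,6.\end{cases}$$

The factors $D$ cancel in Eqn 2, so $\Psi(K)=\Psi(C)$. Each $K_i$ is polynomial in $\varepsilon$ and has diagonal blocks $A_i,B_i$. At $\varepsilon=0$, the only other nonzero blocks are $-W_i$ at lower left for $i=2,3,8$, and $-W_i^T$ at upper right for $i=5,6$.

Thus at $\varepsilon=0$ we have $K_8^{-1}=\operatorname{diag}(A_8,B_8)^{-1}\mathcal L(\bar c\mathbf 1^T)$. The lower left block of $K_2^{-1}K_3$ and the upper right block of $K_5K_6^{-1}$ are

$$B_2^{-1}(W_2A_2^{-1}A_3-W_3)\qquad\text{and}\qquad(A_5A_6^{-1}W_6^T-W_5^T)B_6^{-1}.\tag{8}$$

Both are surjective linear functions of the $W_i$. Both vanish at the positive matrices $W_i=JA_i$, where $J$ is the all-ones matrix. Adding a large multiple of this solution shows that they take all values on positive matrices. Hence we can choose the $W_i$ so that $\Psi(K)$ at $\varepsilon=0$ equals Eqn 6.

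At this point, the map from the parameters to $(M_1,M_2,X,Y)$ is a submersion. Indeed, the $A_i$ and $B_i$ move $M_1$ and $M_2$ in every direction, while $W_3$ and $W_5$ move $X$ and $Y$ freely without changing $M_1,M_2$. The four blocks are local coordinates for $M$.

By the implicit function theorem, for small $\varepsilon>0$ there are nearby parameters with $\Psi(C)=M$ and with surjective derivative. That derivative factors through $d\Psi$ at $C$, so $M$ is regular.

*Step 4: choosing the partition.* Let $p\ge4$, and assume the induction hypothesis. Suppose that $M$ is good but not regular. So is $M^{-1}$, and everything proved below applies to both. We need three definitions:

- $R$ is *positive* for $M$ if $1\le|R|\le p-2$ and $\det M_1(c)>0$ for some $c$.
- A vertex $i$ is *$\lambda$-reversed*, for $\lambda>0$, if $(Mx)_i=-\lambda x_i$ for all $x\in H$.
- $R$ is *absorbing* for $M$ if $|V\setminus R|\ge3$ and $(M+\mu I)H_{V\setminus R}\subseteq H_R$ for some $\mu>0$.

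Let $R$ be positive. Both $M_1(c)$ and $N_2(c)$ then have positive determinant on a nonempty open set of strictly positive $c$. By Step 3 and induction, for each such $c$ one of them is a negative scalar, necessarily of even size.

Both depend affinely on $c$, and two proper affine subspaces cannot cover an open set. So one of them has even size, is scalar for all $c$, and is somewhere negative. Its values differ by matrices of rank at most one, so it is constant. Eqn 5 now gives:

(P) *If $R$ is positive for $M$, then either $|R|\ge2$ and its vertices are $\lambda$-reversed for a common $\lambda$, or $R$ is absorbing for $M^{-1}$.*

In the other direction:

(A) *If $R$ is absorbing for $M$, then every pair disjoint from $R$ is positive for $M$.*

For (A), take a third vertex $g$ outside $R$. The pair then has $M_1(e_g)=-\mu I$. We now reach a contradiction in five stages.

(i) *No singleton is absorbing, and hence none is positive.* If $\{k\}$ is absorbing, then $M=-\lambda I+ue_k^T$ with $\lambda>0$ and $0\ne u\in H$. Choose $j\ne k$ with $u_j\ne0$. Since $p\ge4$, we can choose $l\notin\{j,k\}$ with $u\notin H_{\{j,l\}}$.

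For $R=\{j,l\}$ and a fourth vertex $g$, we have $M_1(e_g)=-\lambda I$, so $R$ is positive. The vertex $j$ is not reversed. By (P), $R$ is absorbing for $M^{-1}=-\lambda^{-1}I+tue_k^T$, where $t\ne0$. Testing on a nonzero vector of $H_{V\setminus\{j,k,l\}}$ gives $\mu=\lambda^{-1}$. Testing on $e_k-e_g$ then gives $u\in H_R$, a contradiction.

(ii) *No vertex lies in three pairs that are absorbing for $M$.* Suppose the pairs $\{k,l_a\}$, $a=1,2,3$, are absorbing with constants $\mu_a$. Then $p\ge5$. For $0\ne x\in H_{V\setminus\{k,l_1,l_2\}}$, we have $Mx+\mu_ax\in H_{\{k,l_a\}}$ for $a=1,2$. Subtracting gives $\mu_1=\mu_2$. The two lines $H_{\{k,l_a\}}$ meet only in zero, so $Mx=-\mu_1x$.

The same holds for the other two choices of indices. The three spaces so obtained span $H_{V\setminus\{k\}}$, so $\{k\}$ is absorbing, contrary to (i).

(iii) *No vertex is reversed.* Suppose the set $Z$ of $\lambda$-reversed vertices is nonempty. Since $M$ is good, $Z\ne V$. For $i\in Z$, $k\notin Z$ and a third vertex $g$, the pair $\{i,k\}$ has

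$$\det M_1(e_g)=-\lambda\big(M(e_k-e_g)\big)_k\ge0,$$

because $\{k\}$ is not positive. If this vanished for all $g$, then $M$ would map $H_{V\setminus\{i\}}$ into the smaller space $H_{V\setminus\{i,k\}}$. So the pair is positive, and by (P) it is absorbing for $M^{-1}$. In particular $p\ge5$. One of $Z$ and $V\setminus Z$ thus has at least three elements, which contradicts (ii).

(iv) *No set is positive.* By (P) and (iii), a set positive for $M^{\pm1}$ is absorbing for $M^{\mp1}$. Suppose $\{i,j\}$ is absorbing for $M$, so that $p\ge5$. Given any other vertex $k$, choose a pair disjoint from $\{i,j,k\}$. By (A), this pair is positive for $M$, hence absorbing for $M^{-1}$. By (A) again, $\{i,k\}$ is positive for $M^{-1}$, hence absorbing for $M$. This contradicts (ii).

So no pair is absorbing, and therefore no pair is positive. By (A), no set is absorbing, and therefore no set is positive.

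(v) *Identification of $M$.* Define a $p\times p$ matrix by $C_{ij}=(M(e_j-e_i))_i$. It has zero diagonal, is nonnegative by (i), and restricts to $M$ on $H$. Since it preserves $H$, its columns have a common sum $\sigma>0$, and $\det C=\sigma\det M\ne0$. Also $M_1(e_g)_{ij}=C_{ij}-C_{ig}$. Since no pair is positive,

$$C_{ij}C_{jg}+C_{ji}C_{ig}\le C_{ij}C_{ji}\qquad\text{for distinct }i,j,g.\tag{9}$$

If $C_{ij}>0=C_{ji}$, Eqn 9 would make row $j$ zero. So the support of $C$ is an undirected graph without isolated vertices. On an edge $ij$, Eqn 9 reads

$$C_{jg}/C_{ji}+C_{ig}/C_{ij}\le1.$$

Hence the nonzero entries of each row are equal, and the graph has no triangle.

Take two nonadjacent vertices. Their rows are not proportional, so we can name them $i,k$ in such a way that some $j$ is adjacent to $i$ but not to $k$. Let $g$ be a neighbor of $k$. The matrix $(C_{ab}-C_{ag})$, with $a,b\in\{i,j,k\}$, has determinant $C_{kg}C_{ij}C_{ji}>0$. For $p\ge5$, this contradicts (iv).

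So $p=4$, and $g$ is the only neighbor of $k$, which gives $C_{gk}=\sigma$. If $g$ were adjacent to $i$ or $j$, that vertex's column would sum to more than $\sigma$. Thus the graph is a perfect matching, and $M$ is $\sigma$ times the permutation $(ij)(kg)$. By Step 2 it is regular. This contradiction completes the induction.

*Step 5: negative scalars.* These are layers only when $p-1$ is even. By scaling, it suffices to treat $-I$. The identity and the matrices

$$A=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\quad B=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\quad C=\begin{pmatrix}8&-1\\-1&1\end{pmatrix},\quad D=\begin{pmatrix}7&0\\0&1\end{pmatrix}$$

are grounded Laplacians of three-vertex paths. They satisfy

$$(AB^{-1})(IA^{-1})(BI^{-1})\cdot(CA^{-1})(ID^{-1})=\begin{pmatrix}-1&6\\0&-1\end{pmatrix}\begin{pmatrix}1&6\\0&1\end{pmatrix}=-I.\tag{10}$$

Direct sums, which join graphs at the ground, give every even dimension. ∎

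Theorem 1 also covers rectangular weight matrices. A nonsquare matrix of full rank can be completed to a good layer by adding rows or columns. It is therefore four metric transformations combined with a deletion of coordinates or a padding by zeros. We next show that the number four cannot be lowered.

**Theorem 2 (Geometry of the obstruction):** *For every $p\ge3$, some good layer is not a product of three or fewer quotients. No negative scalar layer is such a product. For $p=3$, the layer $-I$ is not a product of four or fewer.*

Proof: Since $I$ is a quotient, shorter products can be padded. We use the maximum principle in the following form. For $j,k\ne i$,

$$(e_i-e_j)^TL^{-1}(e_i-e_k)\ge0,\tag{11}$$

with strict inequality exactly when $j$ and $k$ lie in the same component after deleting $i$. Indeed, the left side is the $(j,k)$ entry of the inverse of the Laplacian grounded at $i$. The Neumann series of that inverse sums positive weights over the walks from $j$ to $k$ that avoid $i$.

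Suppose $M=L_1L_2^{-1}L_3L_4^{-1}L_5L_6^{-1}$, with graphs $G_a$ and weights $w^a$. Form the $p\times p$ matrices $Y=L_1L_2^{-1}L_3$ and $Y'=L_6L_5^{-1}L_4$, so that $Y=MY'$. By Eqn 11,

$$Y_{ii}=\sum_{j,k\ne i}w^1_{ij}w^3_{ik}\,(e_i-e_j)^TL_2^{-1}(e_i-e_k)\ge0,\tag{12}$$

and likewise $Y'_{ii}\ge0$. If $i$ is $\lambda$-reversed, then $Y_{ii}=-\lambda Y'_{ii}$, so both vanish. Deleting $i$ from $G_2$ then separates every $G_1$-neighbor of $i$ from every $G_3$-neighbor. In particular, $i$ is a cut vertex of $G_2$, and similarly of $G_5$.

*Odd $p$.* Let $M$ be any diagonal matrix with negative diagonal entries, in grounded coordinates. This includes the negative scalars and also good layers. It has $p-1$ reversed vertices. But a connected graph has at least two vertices that are not cut vertices, namely the leaves of a spanning tree. This is a contradiction.

*Even $p\ge4$.* Let $M$ be minus the transposition of two vertices $u,v$. Its determinant on $H$ is 1, it is good, and all vertices other than $u,v$ are 1-reversed. Every spanning tree of $G_2$ is therefore a path from $u$ to $v$. A chord would bypass a cut vertex, so $G_2$ is itself such a path, as is $G_5$.

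Draw $G_2$ with $u$ on the left. For $x\in H$ and an edge $e$, let $\phi_e(x)$ be the sum of $x$ to the left of $e$. Then

$$x^TL_2^{-1}y=\sum_e\phi_e(x)\phi_e(y)/w^2_e.\tag{13}$$

The $G_3$-neighbors of any vertex $j$ all lie on one side of it. Put $s_j=1$ if that side is the right, and $s_j=-1$ otherwise. Then $s_j\phi_e(L_3e_j)\ge0$. For $i\notin\{u,v\}$, the $G_1$-neighbors lie on the opposite side, so $s_i\phi_e(L_1e_i)\le0$. Eqn 13 gives

$$s_is_jY_{ij}\le0\qquad(i\notin\{u,v\}).$$

The same holds for $Y'$ with signs $s'$, and $Y_{ij}=-Y'_{ij}$ in these rows.

Let $V_\pm=\{j:s_js'_j=\pm1\}$, so that $u,v\in V_+$, and let $q=|V_-|$. For $i\notin\{u,v\}$, the entry $Y_{ij}$ can be nonzero only if $i$ and $j$ lie in different classes. These $p-2$ rows lie in $H$. They are independent, because the left kernel of $Y$ is spanned by $\mathbf 1$.

The rows indexed by $V_-$ lie in $H_{V_+}$, and the remaining ones lie in $H_{V_-}$. As $p>2$, this forces $q\ge1$, and

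$$q\le p-q-1,\qquad p-q-2\le q-1.$$

Hence $p=2q+1$, contradicting that $p$ is even.

*The layer $-I$ for $p=3$.* Writing $b_e$ for the incidence vector of an edge, we have

$$\operatorname{tr}(L_1L_2^{-1}L_3L_4^{-1})=\sum_{e,f}w^1_ew^3_f\,(b_e^TL_2^{-1}b_f)(b_e^TL_4^{-1}b_f).\tag{14}$$

Any two edges share a vertex, so every term is nonnegative by Eqn 11. Two connected graphs on three vertices share an edge, so some term is positive. Thus every product of two quotients has positive trace. If $-I=XX'$ for two such products, then $-X=X'^{-1}$ is also one. Both $X$ and $-X$ would have positive trace, which is impossible. ∎

Together, the theorems show that the worst case over good layers is exactly four for every $p\ge3$. Over all layers, it is four for even $p\ge4$ and five for $p=3$. We have not determined whether $-I$ takes four or five quotients for odd $p\ge5$.

## Previous Works

The quotients of Eqn 1 and their reading as metric transformations come from [1]. The closest mathematical precedent is Ballantine's theorem [2, 3]. It states that a real matrix of positive determinant is a product of five positive definite matrices, and of four unless it is a negative scalar. With arbitrary positive definite matrices in Eqn 1, two quotients would thus suffice for good layers. Our theorems show that requiring Laplacians exactly doubles the worst-case count, in every dimension above one.

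Sourour [4] reproved Ballantine's theorem by an induction that keeps a Schur complement nonscalar, and Step 4 follows that plan. His argument may change basis freely, whereas Laplacians are tied to their vertices. This restriction is the reason for the rescalings in Step 3 and the combinatorics in Step 4.

Johnson, Olesky and van den Driessche [5] showed that nonsingular M-matrices generate the group of matrices of positive determinant. In grounded coordinates, Theorem 1 strengthens this. Five M-matrices alternating with five inverses always suffice, and four of each suffice except for negative scalars. Moreover, all the M-matrices can be taken symmetric and diagonally dominant. We know of no earlier dimension-free bound for such factors.

Abdelgalil and Georgiou produce rotations from closed chains of covariance matrices [6], an idea close to Step 1. They also use surjectivity of the differential at a simple spectrum [7]. The relation between half-turns and area is classical. The signed blocks of Step 2 come from Gremban's double cover of a diagonally dominant matrix [8], and the first three factors of Eqn 10 form the familiar parabolic commutator of the modular torus.

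Factorization lengths for Toeplitz and other algebraic classes are studied in [9, 10], largely through Zariski closures. That method cannot see the sign conditions that define Laplacians, which are Zariski dense among symmetric operators on $H$. Cheng [11] factors arbitrary graph filters into local ones on a fixed graph, with unrestricted coefficients and a length bound that grows with the graph.

## Conclusion

The metric transformations of LMD can replace its isometries and its diagonal scaling. Four of them produce every orientation-preserving layer other than a negative scalar, and the maximum principle rules out three.

Our graphs are chosen freely, and the construction uses weights of widely different sizes. It remains to determine how the number of factors grows when the graphs must be sparse, well conditioned, or built from the training data.
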